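# Complementarity and the Threshold for Gender Gaps in Marriage Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuvalekar (2026) shows that, in a symmetric marriage market with two skill levels, supermodular payoffs rule out gender gaps in investment in all-match equilibria, where every meeting ends in marriage. I determine how far this guarantee extends to all-match equilibria with finitely many skills. Call payoffs complementary of order $k$ if their matrix of cross-differences has no negative minor of order at most $k$. No fixed order rules out a gap for all numbers of skills. Suppose that the matrix is symmetric and that marginal costs rise with type at least as fast as in his model. Then the least interaction strength at which a gap can occur is exactly $1$ for $k=0$ (his threshold), $2$ for $k=1$ (supermodularity) and $6$ for $k=2$, and it grows as $\Theta(k^3)$. Moreover, two distinct skill distributions form an all-match equilibrium of some economy of order $k\ge1$ if and only if they cross at least $k$ times.

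## 1. Introduction

A gender-neutral rise in the return to skill can lead identical men and women to invest differently. Kuvalekar (2026) establishes this in a search model of marriage with two skill levels and traces it to substitutability: a skilled spouse lowers the return to one's own skill. If spouses' skills are instead complements, how much protection is there against such a gap?

With two skills, and among equilibria in which everyone accepts everyone, the protection is complete. Let $\Delta$ be the cross-difference of match payoffs and $\rho$ the expected discount factor until a meeting. An asymmetric equilibrium requires $\rho\Delta\le-1$. Supermodular payoffs therefore exclude one at every skill premium (his Proposition 6).

I show that with more skills, complementarity of any fixed order only raises the threshold for a gap, and I determine by how much. The reason is that one gender can be ahead at the bottom of the skill ladder and behind at the top. If a step taken by one spouse mainly rewards a *different* step taken by the other, these differences sustain each other.

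The framework is Kuvalekar's, with a finite ladder of skills. Agents differ in their cost of climbing, invest once, and then search at random. Utility is non-transferable, and I study all-match equilibria throughout. The number $\Delta$ becomes a matrix, with one entry for each pair of steps. The *interaction strength* is $\rho$ times its largest absolute entry, with entries normalized by step lengths. It scales with the skill premium and equals $\rho|\Delta|$ when there are two skills. Payoffs are *complementary of order $k$* if all minors of the matrix up to order $k$ are nonnegative. Order 1 is the sorting condition of Becker (1973). Order 2 adds the condition on cross-partials used by Shimer and Smith (2000).

The first two results assume that this matrix is symmetric, as it is when spouses share a household payoff. Proposition 1 gives the exact condition under which given payoffs admit a gap for some costs. Proposition 2, the main result, finds the least strength at which a gap can occur across all economies of order $k$:

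| Order of complementarity | $0$ | $1$ | $2$ | $k\to\infty$ |
|---|---|---|---|---|
| Least strength permitting a gap | $1$ | $2$ | $6$ | $\Theta(k^3)$ |

The lower bounds hold for any number of skills. The matching examples use Kuvalekar's affine costs, and in them men and women occupy alternate rungs of the ladder. For $k\ge3$ the lower and upper bounds agree only up to a large absolute constant.

What do these gaps look like? Proposition 3 shows that under complementarity of order $k$ the two skill distributions either coincide or cross at least $k$ times, and that every pair with that many crossings occurs in some economy. Proposition 4 bounds their size. If the entries of the matrix are positive and within a factor $\kappa>1$ of one another, mean skills differ by less than the fraction $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ of the skill range. This constant is sharp.

Proposition 5 shows that the examples, away from their thresholds and with suitable costs, are robust to perturbations. Proposition 6 applies the analysis to CES household production with at least three skills. A gap is possible, for some premium and some costs, exactly when the elasticity of substitution between spouses lies strictly between 1 and 2.

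Section 2 reviews earlier work and Section 3 sets out the model. Section 4 contains the bounds and examples, Section 5 treats robustness, and Section 6 treats household production. Section 7 lists what remains open. Proofs are in the appendix.

## 2. Related Literature

The closest paper is Kuvalekar (2026). The market, the two-skill threshold and the two-skill symmetry result are his. Hadfield (1999), Francois (1998) and Ishida and Nosaka (2007) explain gender differences through specialization in the household. Atakan, Richter and Tsur (2026) study investment and search with transferable utility. An earlier version of their paper characterizes symmetric two-skill economies and finds discriminatory outcomes.

Amir, Jakubczyk and Knauff (2008) show that symmetric supermodular games with multidimensional strategies can have asymmetric equilibria, and Hefti (2017) develops tests for asymmetric equilibria in symmetric games. Each agent here makes a one-dimensional choice, but a gender's skill distribution is multidimensional. The bare possibility of a gap is thus in line with their work. The contribution here is the thresholds, the crossing characterization and the sharp bound on size.

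Matrices with nonnegative minors up to order $k$ belong to the theory of total positivity (Karlin, 1968; Ando, 1987; Gantmacher and Krein, 2002). The facts I use about their Schur complements, their smoothing and the tridiagonal case are classical. The necessity half of Proposition 3 adapts the sign-reversal argument of Gale and Nikaido (1965).

The cubic lower bound rests on an inequality that I have not found in that literature. It implies that a symmetric matrix of this kind with unit trace has no eigenvalue below $-O(k^{-3})$, whatever its size. The nearest result I know is by Blekherman, Dey, Shu and Sun (2020). They constrain only the *principal* minors, and their sharp bound tends to $-1/(k-1)$ as the size grows. My proof borrows the IMS localization formula from spectral theory (Cycon, Froese, Kirsch and Simon, 1987). The case $k=2$ uses the mass-shifting argument of Motzkin and Straus (1965).

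## 3. Model

There is a unit mass of each gender, with types $x$ uniform on $[0,1]$. Each agent chooses a skill from a ladder $0=s_0<s_1<\dots<s_n=1$. *Step* $i$ leads from $s_{i-1}$ to $s_i$ and has length $\ell_i=s_i-s_{i-1}$. Skill $s_j$ costs type $x$
$$C(x,s_j)=\sum_{i\le j}\ell_i\,c_i(x).$$
An agent of skill $s$ who marries a partner of skill $s'$ receives $\phi(s,s')\ge0$.

**Assumption 1.** Each $c_i$ is positive and continuous, and $c_i(x)-x$ is nondecreasing. The payoff $\phi$ is nondecreasing in both arguments, and $\phi(s,s')\ge\phi(s',s)$ when $s\ge s'$.

Costs are *affine* if each $c_i(x)-x$ is constant. Kuvalekar's model is the case $n=1$ with affine costs.

**Timing.** After investing, agents meet random members of the other gender at rate $\lambda>0$ and discount at rate $r>0$. They earn nothing while single. A pair who accept each other leave the market and are replaced by newborns of the same types. Write $\rho=\lambda/(r+\lambda)$.

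**An economy** consists of a ladder, costs, payoffs, $\lambda$ and $r$. Its *interaction matrix* is the $n\times n$ matrix
$$A_{ij}=\frac{\phi(s_i,s_j)-\phi(s_{i-1},s_j)-\phi(s_i,s_{j-1})+\phi(s_{i-1},s_{j-1})}{\ell_i\ell_j},$$
and its *interaction strength* is $\tau=\rho\max_{i,j}|A_{ij}|$.

**Definition 1.** Payoffs are *reciprocal* if $A$ is symmetric. They are *complementary of order $k$*, and the economy is *of order $k$*, if every minor of $A$ of order at most $k$ is nonnegative.

Order 0 imposes nothing, and order 1 is supermodularity. Order 2 also requires the cross-differences to be log-supermodular.

### 3.1. Discussion of the model

The slope condition on $c_i$ fixes the unit in which $\tau$ is measured, just as the cost $x+c$ does with two skills. Some such normalization is needed, because multiplying all payoffs and costs by a common factor changes no decision.

The strength $\tau$ is the channel through which the skill premium acts. If $\phi(0,0)$ is held fixed and every gain $\phi(s,s')-\phi(0,0)$ is multiplied by $t>0$, then $\tau$ is multiplied by $t$ and the order of complementarity is unchanged.

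Reciprocity holds whenever $\phi$ is a symmetric household payoff plus terms that each depend on one spouse's skill. With two skills it holds automatically. Every example below has fully symmetric payoffs, $\phi(s,s')=\phi(s',s)$.

### 3.2. Equilibrium

Let $X_i$ and $Y_i$ be the shares of men and women with skill at least $s_i$. Both vectors lie in $\mathcal P=\{X:1\ge X_1\ge\dots\ge X_n\ge0\}$. If every meeting ends in marriage, skill $s$ is worth $V(s;Y)=\rho\,\mathbb E_{s'\sim Y}\,\phi(s,s')$ against the pool $Y$. The return to step $i$, per unit of length, is
$$R_i(Y)=\frac{V(s_i;Y)-V(s_{i-1};Y)}{\ell_i}=\rho\Big(b_i+\sum_jA_{ij}\ell_jY_j\Big),\tag{1}$$
where $b_i=[\phi(s_i,0)-\phi(s_{i-1},0)]/\ell_i$. Let $\mathrm{BR}(Y)\in\mathcal P$ be the distribution obtained when each type maximizes $V(s;Y)-C(x,s)$. It is unique by Lemma 1 in the appendix.

**An all-match (AM) equilibrium** is a pair $(X,Y)$ satisfying
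$$X=\mathrm{BR}(Y),\qquad Y=\mathrm{BR}(X),\tag{Invest}$$
$$\max\{V(s;X),V(s;Y)\}\le\phi(s,0)\quad\text{for all }s.\tag{Accept}$$
It is *asymmetric* if $X\ne Y$. The bounds below use only (Invest). They therefore also cover equilibria in which an agent would become selective after deviating to an unused skill.

A sufficient condition for (Accept) is
$$\rho\,\phi(1,1)<\phi(0,0).\tag{$\star$}$$
Under $(\star)$, the worst marriage now beats the best marriage at the next meeting, so every stationary equilibrium is AM.

## 4. Analysis

I begin with an example of a gap under supermodularity. Propositions 1 and 2 then locate the threshold for a gap, and Propositions 3 and 4 describe its shape and size.

**Example 1.** Let $r=\lambda$ and take skills $0,\frac12,1$, with affine costs $C(x,\frac12)=1+\frac x2$ and $C(x,1)=\frac{23}4+x$. Let payoffs be as follows.

| own skill \ partner's skill | $0$ | $1/2$ | $1$ |
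|---|---|---|---|
| $0$ | 100 | 101 | 102 |
| $1/2$ | 101 | 103 | 113 |
| $1$ | 102 | 113 | 124 |

These payoffs are strictly supermodular and satisfy $(\star)$. Suppose that all men have the middle skill. A woman's net values from the three skills are $50.5$, $50.5-\frac x2$ and $50.75-x$. So a quarter of women choose the top and the rest choose the bottom. Against this pool a man's net values are $50.25$, $51-\frac x2$ and $48-x$, so every man strictly prefers the middle. This is an equilibrium in which men's mean skill is twice women's, although only women reach the top.

### The threshold

For reciprocal payoffs, let $-\nu$ be the smallest eigenvalue of the matrix $(\sqrt{\ell_i}\,A_{ij}\sqrt{\ell_j})$. With two skills, $\nu=-\Delta$.

**Proposition 1 (Threshold for given payoffs).** *Fix a ladder, $\lambda$, $r$, and positive, strictly increasing, reciprocal payoffs. There are costs for which an asymmetric AM equilibrium exists if and only if $\rho\nu\ge1$.*

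What excludes a gap at every scale of payoffs is thus positive semidefiniteness of $A$. With two skills this is the same as supermodularity. The main result measures how close complementarity of order $k$ comes to it on longer ladders. Define
$$T_0=1,\qquad T_1=2,\qquad T_k=\frac{2(k+1)}{\sec\frac{\pi}{k+1}-1}\quad(k\ge2).$$
Then $T_2=6$, $T_3\approx19.3$ and $T_4\approx42.4$. For $k\ge2$ we have $T_k\le4(k+1)^3/\pi^2$, because $\sec\theta-1\ge\theta^2/2$.

**Proposition 2 (Threshold under complementarity).** *Let $k\ge0$.*

1. *Lower bound. Suppose that an economy of order $k$ with reciprocal payoffs has an asymmetric AM equilibrium. If $k\le2$, then $\tau\ge T_k$. If $k\ge3$, then $\tau\ge\max\{6,\,10^{-10}k^3\}$.*
2. *Examples. For every $\lambda$, $r$ and $\tau\ge T_k$, there is an economy of order $k$ and strength $\tau$, with symmetric payoffs satisfying $(\star)$, that has an AM equilibrium in which men occupy only the odd rungs and women only the even rungs. When $\tau=T_k$, its costs are affine.*

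The examples for $k\ge2$ show where the cube comes from. The ladder has $2k+1$ steps, and each step interacts only with the same step and the two adjacent steps of the spouse. The gender that is ahead alternates from step to step. The same-step interaction works against this pattern, and the adjacent-step interactions work for it. Complementarity of order $k$ allows the second force to exceed the first by a fraction of order $1/k^2$. Each step has average length of order $1/k$, which leaves a net force of order $\tau/k^3$. Part 1 says that no reciprocal payoffs, on any ladder, improve on this by more than a constant factor.

**Remark 1.** Proposition 2 concerns the worst case over economies. As the premium rises in a given reciprocal economy of order $k$, every AM equilibrium stays symmetric until the bound in Part 1 is reached. A gap need not appear at that point, and the costs in Part 2 depend on $\tau$.

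### The shape and size of the gap

The number of *crossings* of $X$ and $Y$ is the number of sign changes in $(X_1-Y_1,\dots,X_n-Y_n)$ after zeros are deleted.

**Proposition 3 (Crossings).** *Let $k\ge1$.*

1. *In every asymmetric AM equilibrium of an economy of order $k$, reciprocal or not, $X$ and $Y$ cross at least $k$ times.*
2. *Fix a ladder, $\lambda$ and $r$. Any $X,Y\in\mathcal P$ that cross at least $k$ times form an AM equilibrium of some economy of order $k$ with affine costs and symmetric payoffs satisfying $(\star)$.*

Since $k$ crossings require $k+1$ steps, complementarity of order $k$ guarantees symmetry of AM equilibria exactly when there are at most $k+1$ skill levels. Kuvalekar's Proposition 6 is the guarantee for $k=1$. On longer ladders, supermodularity prevents one gender from strictly dominating the other in the first-order sense, and it places no other restriction on the two distributions.

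Crossing distributions can still have very different means. How different depends on how uneven the complementarity is.

**Proposition 4 (Size of the gap).** *Let $\kappa>1$. Suppose that the entries of $A$ are positive and that the largest is at most $\kappa$ times the smallest. In every AM equilibrium, the mean skills of men and women differ by less than*
$$\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
*For each $\kappa$, three-skill economies with symmetric payoffs satisfying $(\star)$ come arbitrarily close to this bound.*

The bound does not depend on the scale of payoffs. A mean gap of half the skill range, for instance, requires $\kappa>9$, however high the premium.

## 5. Equilibrium Selection

Following Onuchic and Ray (2023), Kuvalekar calls an equilibrium fragile if one round of best responses amplifies small opposite perturbations of the two genders' investments. With many skills there are many directions in which to perturb, and I ask that all of them be damped. Let $\Theta(X,Y)=(\mathrm{BR}(Y),\mathrm{BR}(X))$.

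**Definition 2.** A fixed point $(X,Y)$ of $\Theta$ is *stable* if, for all $(X',Y')\in\mathcal P^2$ near it,
$$\|\Theta(X',Y')-(X,Y)\|_\infty\le\tfrac12\|(X',Y')-(X,Y)\|_\infty.$$

In particular, a stable equilibrium is not fragile.

**Proposition 5 (Robustness).**

1. *If non-affine costs are allowed, the asymmetric equilibria can be taken to be stable in Proposition 1 when $\rho\nu>1$, in Proposition 2(2) when $\tau>T_k$, in Proposition 3(2), and in the examples of Proposition 4.*
2. *For $k\ge2$ and $\tau>T_k$, the stable example in Proposition 2(2) can be chosen so that, in addition, $\phi$ is strictly supermodular and both $\phi$ and its first differences $\phi(s_i,s_j)-\phi(s_{i-1},s_j)$ are log-supermodular in $(i,j)$.*
3. *If an economy satisfying $(\star)$ has a stable asymmetric AM equilibrium, it still has an asymmetric AM equilibrium after any sufficiently small change in payoffs.*

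By Part 2, a stable gap is compatible with the discrete versions of the sorting conditions of Becker (1973), Shimer and Smith (2000) and Smith (2006), all holding at once.

**Remark 2 (Welfare).** I do not claim that the symmetric equilibria of these economies are fragile. Under supermodularity and $(\star)$, the map $\Theta$ is monotone, so it has a greatest fixed point, which is symmetric. Everyone faces a weakly better pool there than in any other equilibrium and is weakly better off. This is the standard argument of Milgrom and Roberts (1990). The gaps under complementarity are therefore coordination failures.

## 6. Microfoundation from household production

The payoffs constructed so far were designed for their purpose. Gaps under complementarity also arise from a standard technology.

Fix $0<\bar w_0<\bar w_1<\dots<\bar w_n$ and a premium $t\ge1$. An unskilled agent has productivity $w_0=\bar w_0$, and skill $s_i$ gives productivity $w_i=t\bar w_i$ for $i\ge1$. Each spouse supplies one unit of time to a household public good, and both receive its output
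$$\phi(s_i,s_j)=\Big(\tfrac12w_i^\alpha+\tfrac12w_j^\alpha\Big)^{1/\alpha},\qquad\alpha=1-\frac1\eta.$$
Here $\eta\in(0,\infty)$ is the elasticity of substitution, and $\phi(s_i,s_j)=\sqrt{w_iw_j}$ when $\eta=1$. These payoffs are strictly supermodular for every $\eta$.

**Proposition 6 (CES households).** *Fix a ladder with at least three skills, $\lambda$ and $r$. If $\eta\le1$ or $\eta\ge2$, every AM equilibrium is symmetric, for all premia and all costs. If $1<\eta<2$, then for every sufficiently large $t$ there are costs for which a stable asymmetric AM equilibrium exists.*

The scope for a gap is thus not monotone in substitutability. Lowering the elasticity from $3$ to $3/2$ makes spouses more complementary and yet makes a gap possible.

## 7. Conclusion

With two skills, supermodularity excludes asymmetric AM equilibria at every skill premium. With arbitrarily many skills and reciprocal payoffs, it exactly doubles the interaction strength needed for a gap. Complementarity of order 2 multiplies that strength by six, and complementarity of order $k$ multiplies it by $\Theta(k^3)$. The gaps that remain are crossing patterns, which data that record only whether a person is skilled cannot reveal.

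Two questions are left open. The constant $10^{-10}$ comes from crude estimates, and I conjecture that $T_k$ is the exact threshold for every $k$. I also do not know the thresholds for non-reciprocal payoffs when $k\ge2$.

## A. Appendix: Proofs

Call a matrix $\mathrm{TN}_k$ if its minors of order at most $k$ are nonnegative. By the Cauchy–Binet formula, products of $\mathrm{TN}_k$ matrices are $\mathrm{TN}_k$. I also use the classical fact that all minors of a generalized Vandermonde matrix $(y_i^{\,p_j})$, with $0<y_1<y_2<\cdots$ and $p_1<p_2<\cdots$, are strictly positive (Gantmacher and Krein, 2002).

Given $X,Y\in\mathcal P$, write $z_i=\ell_i(X_i-Y_i)$. Then $\sum_iz_i$ is the gap in mean skill, and (1) gives
$$R(X)-R(Y)=\rho Az.\tag{2}$$
A *run* is a maximal interval of steps on which $z$ has a constant nonzero sign.

### A.1. Two auxiliary results

**Lemma 1.** *(a) $\mathrm{BR}(Y)$ is the unique maximizer over $X\in\mathcal P$ of*
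$$\Pi(X;Y)=\sum_i\ell_i\Big[R_i(Y)X_i-\int_0^{X_i}c_i(x)\,dx\Big].$$
*(b) If $(X,Y)$ satisfies (Invest), then for every run $I$,*
$$\sum_{i\in I}\frac{z_i^2}{\ell_i}\le-\rho\sum_{i\in I}z_i(Az)_i.\tag{3}$$
*Consequently,*
$$\|z\|_1^2\le\sum_i\frac{z_i^2}{\ell_i}\le-\rho\,z^\top Az.\tag{4}$$

*Proof.* (a) $\Pi(X;Y)$ is, up to a constant, the aggregate payoff from the cutoff rule in which type $x$ takes step $i$ when $x<X_i$. Each $c_i$ is strictly increasing, so any selection of optimal skills is nonincreasing in type. It is therefore a cutoff rule outside finitely many types. Being optimal type by type, it maximizes $\Pi$. Strict concavity of $\Pi$ gives uniqueness.

(b) By symmetry, let $I=\{p,\dots,q\}$ be a run on which $X_i>Y_i$. Exchange the entries of $X$ and $Y$ on $I$ to obtain $X'$ and $Y'$. Both lie in $\mathcal P$. Indeed, if $p>1$, maximality of the run gives $Y_{p-1}\ge X_{p-1}\ge X_p>Y_p$. If $q<n$, it gives $X_q>Y_q\ge Y_{q+1}\ge X_{q+1}$.

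The first-order conditions in the directions $X'-X$ and $Y'-Y$ are
$$-\sum_{i\in I}z_i\,[R_i(Y)-c_i(X_i)]\le0,\qquad\sum_{i\in I}z_i\,[R_i(X)-c_i(Y_i)]\le0.$$
Add them, and use (2) and $z_i[c_i(X_i)-c_i(Y_i)]\ge z_i^2/\ell_i$. This gives (3). Summing over runs gives the second inequality in (4). The first is Cauchy–Schwarz with $\sum_i\ell_i=1$. ∎

**Lemma 2.** *Fix a ladder, $\rho$, a symmetric matrix $A$ and $X,Y\in\mathcal P$. Suppose that there are numbers $t_i\ge1$ with*
$$\rho(Az)_i=-t_i(X_i-Y_i)\quad\text{for all }i.\tag{5}$$
*(a) There are symmetric, strictly increasing payoffs with interaction matrix $A$ that satisfy $(\star)$ and $R_i(Y)>t_iX_i$ for all $i$.*

*(b) For any payoffs with interaction matrix $A$ and $R_i(Y)>t_iX_i$ for all $i$, there are costs for which $(X,Y)$ satisfies (Invest). If all $t_i=1$, the costs are affine. If all $t_i>1$, they can be chosen so that $(X,Y)$ is stable.*

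*Proof.* (a) Set
$$\phi(s_i,s_j)=\phi_0+\sum_{p\le i}\ell_pb_p+\sum_{q\le j}\ell_qb_q+\sum_{p\le i,\;q\le j}\ell_p\ell_qA_{pq}.\tag{6}$$
Any $b_i>\max_{p,q}|A_{pq}|+t_i/\rho$ make $\phi$ strictly increasing and give $R_i(Y)>t_i$. Since $\rho<1$, condition $(\star)$ then holds for all large $\phi_0$.

(b) Let $h:[0,1]\to[0,1]$ be continuous and nondecreasing, with every $X_j$ and $Y_j$ as a fixed point. Define
$$c_i(x)=R_i(Y)-t_iX_i+x+(t_i-1)h(x).$$
These costs satisfy Assumption 1 and are affine if all $t_i=1$. We have $c_i(X_i)=R_i(Y)$, and (2) and (5) give $c_i(Y_i)=R_i(X)$.

Against $Y$, a type $x<X_i$ gains strictly from each of the steps $1,\dots,i$. A type $x>X_i$ loses strictly from each of the steps $i,\dots,n$. Hence $\mathrm{BR}(Y)=X$, and likewise $\mathrm{BR}(X)=Y$.

If all $t_i>1$, choose $h$ so steep near the finitely many points $X_j,Y_j$ that every $c_i$ has slope above $2\tau$ there. Let $\|Y'-Y\|_\infty\le\delta$ with $\delta$ small. By (1), $|R_i(Y')-R_i(Y)|\le\tau\delta$ for all $i$. So against $Y'$, types $x<X_i-\delta/2$ still gain from each of the steps $1,\dots,i$, and types $x>X_i+\delta/2$ still lose from each of the steps $i,\dots,n$. Thus $\|\mathrm{BR}(Y')-X\|_\infty\le\delta/2$. The same argument applies to women. ∎

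### A.2. Proof of Proposition 1

In an asymmetric AM equilibrium, (4) and the definition of $\nu$ give
$$0<\sum_iz_i^2/\ell_i\le-\rho\,z^\top Az\le\rho\nu\sum_iz_i^2/\ell_i,$$
so $\rho\nu\ge1$.

Conversely, let $\rho\nu\ge1$. Dividing the entries of an eigenvector by $\sqrt{\ell_i}$ gives $v\ne0$ with $\sum_jA_{ij}\ell_jv_j=-\nu v_i$. Take a positive, strictly decreasing vector $Z$, and scale $v$ so that $Z+v$ is also positive and strictly decreasing. Put $X=\varepsilon(Z+v)$ and $Y=\varepsilon Z$. Then (5) holds with $t_i=\rho\nu$.

As $\varepsilon\to0$, we have $R_i(Y)\to\rho b_i>0$ and $t_iX_i\to0$, so Lemma 2(b) applies for small $\varepsilon$. Also $V(s;X)$ and $V(s;Y)$ tend to $\rho\phi(s,0)<\phi(s,0)$, so (Accept) holds for small $\varepsilon$. ∎

### A.3. A matrix inequality

Let $\mu_k$ be the least nonnegative number such that
$$z^\top Bz\ge-\mu_k\|z\|_1^2$$
for every real vector $z$ and every symmetric $\mathrm{TN}_k$ matrix $B$, of any size, with entries in $[-1,1]$. The sequence $\mu_k$ is nonincreasing.

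**Lemma 3.** *We have $\mu_0\le1$, $\mu_1\le\frac12$, $\mu_2\le\frac16$, and $\mu_k\le10^{10}/k^3$ for $k\ge3$.*

*Proof.* The bound on $\mu_0$ is immediate. For $k=1$, let $P$ and $N$ be the sums of the positive and negative parts of $z$. Then $z^\top Bz\ge-2PN\ge-\frac12(P+N)^2$.

**Step 1: Normalization for $k\ge2$.** Since $B_{ij}^2\le B_{ii}B_{jj}$, a zero diagonal entry forces a zero row, and that index can be deleted. Replace $B_{ij}$ by $B_{ij}/\sqrt{B_{ii}B_{jj}}$ and $z_i$ by $z_i\sqrt{B_{ii}}$. This preserves the quadratic form and the signs of minors, and it does not raise $\|z\|_1$. So we may assume that $B$ has unit diagonal and entries in $[0,1]$. The minor with rows $i,j$ and columns $j,l$ then gives
$$B_{il}\le B_{ij}B_{jl}\qquad(i\le j\le l).\tag{7}$$

**Step 2: The case $k=2$.** Write $B=\int_0^1E^u\,du$, where $E^u_{ij}=1$ if $B_{ij}>u$ and $E^u_{ij}=0$ otherwise. It suffices to prove the bound for each $E=E^u$ with $u<1$. Say that $i$ and $j$ are *linked* if $E_{ij}=1$. By (7), if $i<j<l$ and $i,l$ are linked, then $j$ is linked to both.

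Among the minimizers of $z^\top Ez$ on $\|z\|_1=1$, take one with smallest support. Suppose that two distinct linked indices $i,j$ in its support carry the same sign. Shifting mass between them preserves the norm and changes the objective affinely, because $E_{ii}+E_{jj}-2E_{ij}=0$. By minimality the objective is constant along this shift. We can therefore remove one index from the support, a contradiction.

Among any three indices of the support, two have the same sign. So no three are pairwise linked, and only consecutive members of the support can be linked. List the nonzero $|z_i|$ in order as $y_1,y_2,\dots$. Then $z^\top Ez\ge-F(y)$, where
$$F(y)=2\sum_iy_iy_{i+1}-\sum_iy_i^2.$$

Let $f$ be the maximum of $F$ on the simplex, and suppose that $f>0$. At a maximizer $y$, extended by zeros, the Lagrange conditions are
$$y_{i-1}+y_{i+1}-y_i=f\quad\text{whenever }y_i>0.$$
The multiplier equals $f$, as one sees by multiplying by $y_i$ and summing. Relabel a maximal block of positive entries as $y_1,\dots,y_m$, so that $y_0=y_{m+1}=0$. Adding consecutive conditions gives $y_{i-1}+y_{i+2}=2f$ for $1\le i<m$.

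The cases $m=1$ and $m=2$ contradict $f>0$. If $m=3$, then $(y_1,y_2,y_3)=(2f,3f,2f)$, so $7f\le1$. If $m\ge4$, the equations for $i=1,2,3$ sum to $y_0+\dots+y_5=6f$, so $6f\le1$. Hence $\mu_2\le\frac16$.

Steps 3–6 prove that, for integers $k\ge2$ and $L\ge1$ and any $q\in(0,1)$,
$$\mu_{k+3L}\le(1-q^2)\,\mu_k+\frac{\pi^2}{4(1-q)^4L^3}.\tag{8}$$
The idea is to cut $z$ into overlapping pieces. On each piece, giving up $3L$ orders of complementarity shrinks the possible negative part by the factor $1-q^2$. The cutting costs $O(L^{-3})$. Fix a symmetric $\mathrm{TN}_{k+3L}$ matrix $B$ with unit diagonal and a vector $z$ with $\|z\|_1\le1$.

**Step 3: Cells.** Let $p_1=1$. Given $p_a$, let $p_{a+1}$ be the first index $j>p_a$ with $B_{p_aj}<q$, if there is one. These *leaders* divide the indices into consecutive *cells*, with cell $a$ starting at $p_a$. By construction and by (7),
$$B_{p_ai}\ge q\quad\text{for }i\text{ in cell }a,\qquad B_{ij}\le q^{\,b-a-1}\quad\text{for }i\text{ in cell }a,\ j\text{ in cell }b>a.\tag{9}$$

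**Step 4: Vectors supported on few cells.** I claim that if $y$ is supported on at most $3L$ cells, then
$$y^\top By\ge-(1-q^2)\,\mu_k\|y\|_1^2.\tag{10}$$

First consider a symmetric $\mathrm{TN}_m$ matrix $M$, with $m\ge2$, and an index $p$. If $M_{pp}=0$, row $p$ is already zero. Otherwise set
$$\tilde M_{ij}=M_{ij}-M_{ip}M_{pj}/M_{pp}.$$
The matrix $M-\tilde M$ is positive semidefinite, row and column $p$ of $\tilde M$ vanish, and zero rows of $M$ remain zero. For sets $I,J$ of equal size that omit $p$, Schur's determinant formula gives
$$\det\tilde M[I,J]=(-1)^{\#\{i\in I:\,i<p\}+\#\{j\in J:\,j<p\}}\,\frac{\det M[I\cup\{p\},J\cup\{p\}]}{M_{pp}}.$$
So $\tilde M$ becomes $\mathrm{TN}_{m-1}$ after we change the signs of its rows and columns with index below $p$.

Now restrict $B$ to the cells supporting $y$, and apply this operation at each of their leaders in turn. We obtain $B=Q+SB'S$ on those cells. Here $Q$ is positive semidefinite, $S$ is diagonal with entries $\pm1$, and $B'$ is symmetric and $\mathrm{TN}_k$ with zero rows at the leaders.

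If $i$ has leader $p$, then $Q_{pp}=1$ and $Q_{pi}=B_{pi}\ge q$. Hence $Q_{ii}\ge q^2$ and $B'_{ii}\le1-q^2$. Since $k\ge2$, all entries of $B'$ lie in $[0,1-q^2]$. Therefore $y^\top By\ge(Sy)^\top B'(Sy)\ge-(1-q^2)\mu_k\|y\|_1^2$, which is (10).

**Step 5: Choosing where to cut.** Let $m_a$ be the sum of $|z_i|$ over cell $a$, and put $m_a=0$ if there is no such cell. To the boundary $e$ between cells $e$ and $e+1$ assign the weight
$$W_e=\sum_{a\le e<b}(b-a)\,q^{\,b-a-1}m_am_b.$$
Write $a=e-u$ and $b=e+1+v$, and use $u+v+1\le(u+1)(v+1)$. This gives
$$W_e\le\Big(\sum_{u\ge0}(u+1)q^um_{e-u}\Big)\Big(\sum_{v\ge0}(v+1)q^vm_{e+1+v}\Big).$$
Each factor sums over $e$ to at most $H=(1-q)^{-2}$. By Cauchy–Schwarz, $\sum_e\sqrt{W_e}\le H$.

Call the $L$ boundaries of largest weight *heavy*, or all boundaries if there are fewer than $L$. Call the others *light*. A light boundary has $\sqrt{W_e}\le H/L$, so
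$$\sum_{e\text{ light}}W_e\le H^2/L.\tag{11}$$

**Step 6: Localization.** Let $g_a$ be the number of light boundaries before cell $a$. For $w=0,1,2,\dots$ and $i$ in cell $a$, define
$$\chi_w(i)=\begin{cases}\cos\dfrac{\pi(g_a-wL)}{2L}&\text{if }|g_a-wL|<L,\\[4pt]0&\text{otherwise.}\end{cases}$$
The vector $\chi(i)=(\chi_w(i))_w$ has Euclidean norm one. As a function of a real parameter $g_a\ge0$, it traces successive quarter circles at speed $\pi/(2L)$. So for $i$ in cell $a$ and $j$ in cell $b\ge a$,
$$\|\chi(i)-\chi(j)\|_2^2\le\frac{\pi^2}{4L^2}(g_b-g_a)^2\le\frac{\pi^2}{4L^2}(b-a)(g_b-g_a).\tag{12}$$
The support of $\chi_w$ is a string of consecutive cells separated by at most $2L-2$ light and $L$ heavy boundaries. It thus has fewer than $3L$ cells.

Let $z^w_i=\chi_w(i)z_i$. The identity $\sum_w\chi_w(i)\chi_w(j)=1-\frac12\|\chi(i)-\chi(j)\|_2^2$ gives the IMS formula
$$z^\top Bz=\sum_w(z^w)^\top Bz^w+\frac12\sum_{i,j}z_iz_jB_{ij}\|\chi(i)-\chi(j)\|_2^2.$$
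The same identity gives
$$\sum_w\|z^w\|_1^2=\sum_{i,j}|z_i||z_j|\sum_w\chi_w(i)\chi_w(j)\le1.$$
So by (10), the first term of the formula is at least $-(1-q^2)\mu_k$. By (9), (12) and (11), the second has absolute value at most
$$\frac{\pi^2}{4L^2}\sum_{a<b}m_am_b\,q^{\,b-a-1}(b-a)(g_b-g_a)=\frac{\pi^2}{4L^2}\sum_{e\text{ light}}W_e\le\frac{\pi^2H^2}{4L^3}.$$
The equality holds because $g_b-g_a$ counts the light boundaries $e$ with $a\le e<b$. This proves (8).

**Step 7: Solving the recursion.** Take $q=31/32$, so that $1-q^2<1/16$ and $(1-q)^{-4}=2^{20}$. Apply (8) with $L=2^j$ and $k=3\cdot2^j$. The numbers $a_j=8^j\mu_{3\cdot2^j}$ satisfy
$$a_0\le1,\qquad a_{j+1}\le\tfrac12a_j+20\cdot2^{20}.$$
Hence $a_j\le40\cdot2^{20}$ for all $j$. Given $k\ge3$, choose $j$ with $3\cdot2^j\le k<6\cdot2^j$. Then
$$\mu_k\le a_j8^{-j}\le216\cdot40\cdot2^{20}/k^3<10^{10}/k^3.\qquad∎$$

The eigenvalue bound mentioned in Section 2 follows. For any symmetric $\mathrm{TN}_k$ matrix $B$ with $k\ge2$, Step 1 and Cauchy–Schwarz give
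$$z^\top Bz\ge-\mu_k\Big(\sum_i|z_i|\sqrt{B_{ii}}\Big)^2\ge-\mu_k\operatorname{tr}(B)\,\|z\|_2^2.$$

### A.4. Proof of Proposition 2

**Proof of Part 1.** In an asymmetric AM equilibrium $z\ne0$, and (4) gives
$$\|z\|_1^2\le-\rho\,z^\top Az\le\tau\mu_k\|z\|_1^2.$$
So $\tau\mu_k\ge1$, and Lemma 3 gives the stated bounds.

**Proof of Part 2.** Let $\sigma_i=(-1)^{i-1}$. I first construct a ladder and a symmetric $\mathrm{TN}_k$ matrix $E$, with largest absolute entry 1, such that
$$\sum_jE_{ij}\sigma_j\ell_j=-\sigma_i/T_k\quad\text{for all }i.\tag{13}$$
For $k=0$, take $n=1$ and $E=(-1)$. For $k=1$, take $n=2$, $\ell=(\frac12,\frac12)$ and $E=\begin{pmatrix}0&1\\1&0\end{pmatrix}$.

For $k\ge2$, let
$$n=2k+1,\qquad\theta=\frac\pi{k+1},\qquad\beta=\frac1{2\cos\theta}\le1,\qquad\ell_i=\frac{1-\cos i\theta}{2(k+1)}.$$
The numbers $\ell_1,\dots,\ell_n$ are positive and sum to one, and the formula gives $\ell_0=\ell_{n+1}=0$. Let $E$ be tridiagonal, with $1$ on the diagonal and $\beta$ next to it. Since $\cos(i-1)\theta+\cos(i+1)\theta=2\cos\theta\cos i\theta$,
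$$\ell_i-\beta(\ell_{i-1}+\ell_{i+1})=\frac{1-2\beta}{2(k+1)}=-\frac1{T_k}.$$
This is (13).

To see that $E$ is $\mathrm{TN}_k$, consider a minor with rows $i_1<\dots<i_m$ and columns $j_1<\dots<j_m$, where $m\le k$. Wherever $i_a\ne j_a$, the submatrix is block triangular, with the nonnegative entry $E_{i_aj_a}$ as a diagonal block. The minor is therefore a product of nonnegative entries and principal minors. The principal minors in turn factor over blocks of consecutive indices. A block of size $d$ has determinant $D_d$, where $D_0=D_1=1$ and $D_d=D_{d-1}-\beta^2D_{d-2}$. Thus
$$D_d=\beta^d\,\frac{\sin(d+1)\theta}{\sin\theta}\ge0\quad\text{for }d\le k.$$

In all cases, define
$$(X_i,Y_i)=\begin{cases}\big(1-\frac{i-1}n,\ 1-\frac in\big)&i\text{ odd},\\[2pt]\big(1-\frac in,\ 1-\frac{i-1}n\big)&i\text{ even}.\end{cases}$$
Then $X,Y\in\mathcal P$ and $X-Y=\sigma/n$. With the conventions $X_0=Y_0=1$ and $X_{n+1}=Y_{n+1}=0$, we have $X_j=X_{j+1}$ for even $j$ and $Y_j=Y_{j+1}$ for odd $j$. So men occupy only odd rungs and women only even rungs.

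Set $A=(\tau/\rho)E$. By (13), condition (5) holds with $t_i=\tau/T_k\ge1$. Lemma 2 supplies the payoffs and costs, and the costs are affine when $\tau=T_k$. ∎

### A.5. Proof of Proposition 3

**Proof of Part 1.** Suppose that $z\ne0$ has fewer than $k$ sign changes. Divide its support into consecutive groups $G_1<\dots<G_m$, with $m\le k$, such that $z$ has constant sign $\sigma_a$ on $G_a$ and the signs alternate. Each group is a union of runs. Define
$$M_{ab}=\sum_{i\in G_a,\ j\in G_b}|z_i|\,A_{ij}\,|z_j|.$$
By multilinearity, each minor of $M$ is a nonnegative combination of minors of $A$ of the same order. All minors of $M$ are therefore nonnegative.

By (3), $\sigma_a(M\sigma)_a=\sum_{i\in G_a}z_i(Az)_i<0$ for each $a$. Hence $(M+D)\sigma=0$ for the diagonal matrix $D$ with positive entries $D_{aa}=-\sigma_a(M\sigma)_a$. But
$$\det(M+D)=\sum_{J\subseteq\{1,\dots,m\}}\det M[J,J]\prod_{a\notin J}D_{aa}\ \ge\ \det D>0,$$
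a contradiction.

**Proof of Part 2.** I first find weights $\omega_i>0$ with
$$\sum_i\omega_iz_i\,i^p=0\qquad(p=0,\dots,k-1).\tag{14}$$
Choose $i_0<\dots<i_k$ at which $z$ alternates in sign, and set $\omega_i=1$ at all other indices. Then (14) is a Vandermonde system of rank $k$ in the $k+1$ unknowns $\omega_{i_a}z_{i_a}$, so it has a solution. Its kernel contains the vector of divided-difference coefficients $1/\prod_{b\ne a}(i_a-i_b)$, whose entries alternate in sign. Adding a large multiple of this vector, with the appropriate sign, gives each unknown the sign of $z_{i_a}$. All weights are then positive.

Let $U_{ip}=\omega_i\,i^p$ for $1\le i\le n$ and $0\le p\le k-1$, and let $K=UU^\top$. All minors of $U$ are positive. By Cauchy–Binet, so are all minors of $K$ of order at most $k$. By (14), $Kz=0$.

Write $d=X-Y$, so that $d^\top z=\sum_i\ell_id_i^2>0$. For any $t\ge1$, put
$$A=\Lambda K-\frac{t}{\rho\,d^\top z}\,dd^\top.$$
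For large $\Lambda$, this symmetric matrix is $\mathrm{TN}_k$. It satisfies $\rho Az=-td$. Lemma 2 with $t=1$ completes the proof. ∎

### A.6. Proof of Proposition 4

A symmetric equilibrium has no gap, so let $z\ne0$. By Proposition 3, $z$ takes both signs. Let $P$ and $N$ be the sums of its positive and negative parts, and label the genders so that $P\ge N$. The mean gap is $P-N$.

Let $a$ be the smallest entry of $A$. Applying (3) to a positive run gives an $i$ with $(Az)_i<0$. Since $(Az)_i\ge aP-\kappa aN$, we get $P<\kappa N$.

Let $u=\max_i(X_i-Y_i)$ and $v=\max_j(Y_j-X_j)$. Then $u+v\le1$. Indeed, $(X_i-Y_i)+(Y_j-X_j)$ is at most $X_i-X_j$ if $i<j$, and at most $Y_j-Y_i$ if $j<i$. Let $\ell^+$ be the total length of the steps with $z_i>0$. Then $P\le u\ell^+$ and $N\le v(1-\ell^+)$, and Cauchy–Schwarz gives $\sqrt P+\sqrt N\le1$. Therefore
$$P-N=(\sqrt P+\sqrt N)^2\,\frac{\sqrt{P/N}-1}{\sqrt{P/N}+1}<\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

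For sharpness, let $\frac12\le p<\frac{\sqrt\kappa}{1+\sqrt\kappa}$ and take
$$\ell=(p,1-p),\qquad X=(1,0),\qquad Y=(1-p,1-p),\qquad A=\Lambda\begin{pmatrix}1&\kappa\\\kappa&1\end{pmatrix}.$$
Then $z=(p^2,-(1-p)^2)$, so $(Az)_1<0<(Az)_2$. For large $\Lambda$, (5) holds with $t_1,t_2>1$, and Lemma 2 applies. The mean gap is $2p-1$, which tends to the bound as $p$ tends to its upper limit. ∎

### A.7. Proof of Proposition 5

**Proof of Part 1.** Each construction applies Lemma 2, which gives stability when all $t_i>1$. In Proposition 1, $t_i=\rho\nu$. In Proposition 2, $t_i=\tau/T_k$. In Proposition 3 we may take $t=2$, and in Proposition 4 we already have $t_i>1$.

**Proof of Part 2.** Keep the ladder, $E$, $X$ and $Y$ from Section A.4. For $\varepsilon\in(0,1)$, let $G_{ij}=\varepsilon^{(i-j)^2}$. Up to positive scalings of rows and columns, $G$ is the Vandermonde matrix $((\varepsilon^{-2i})^j)$, so all its minors are positive. Let $E'$ be $GEG$ divided by its largest entry. Then $E'$ is symmetric and $\mathrm{TN}_k$, has positive entries, and tends to $E$ as $\varepsilon\to0$.

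Put $A=(\tau/\rho)E'$. Since $X_i\ne Y_i$ for all $i$ and $\tau>T_k$, condition (5) holds with all $t_i>1$ when $\varepsilon$ is small. Define $\phi$ by (6) with $b_i=\Lambda A_{i1}$ and $\Lambda$ large. It is strictly supermodular.

The first difference $\phi(s_i,s_j)-\phi(s_{i-1},s_j)$ is $\ell_i$ times the sum of columns $0,\dots,j$ in row $i$ of the matrix
$$\big(\Lambda A_{\cdot1},\ \ell_1A_{\cdot1},\ \dots,\ \ell_nA_{\cdot n}\big).$$
This matrix is $\mathrm{TN}_2$. A $2\times2$ minor of the partial sums on columns $j<j'$ is the sum of its minors on columns $p,q$ with $p\le j<q\le j'$. So the first differences are log-supermodular.

Finally, $\phi(s_i,s_j)\phi(s_{i-1},s_{j-1})-\phi(s_{i-1},s_j)\phi(s_i,s_{j-1})$ equals $\phi_0\ell_i\ell_jA_{ij}$ plus a term independent of $\phi_0$. So $\phi$ is log-supermodular for large $\phi_0$. Lemma 2(b) supplies the costs.

**Proof of Part 3.** Let $\mathcal U\subset\mathcal P^2$ be the closed sup-norm ball of radius $\delta$ around the equilibrium. Take $\delta$ so small that $\mathcal U$ contains no symmetric pair and $\Theta$ maps $\mathcal U$ into the ball of radius $\delta/2$. By Lemma 1(a) and the maximum theorem, $\Theta$ is jointly continuous in its argument and in $\phi$. After a small change in payoffs, it therefore still maps the compact convex set $\mathcal U$ into itself. Brouwer's theorem gives a fixed point in $\mathcal U$, and the strict inequality $(\star)$ still holds. ∎

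### A.8. Proof of Proposition 6

Let $\Delta_{ij}=\ell_i\ell_jA_{ij}$. If the matrix $\Delta$ is positive semidefinite, so is $A$, and (4) excludes asymmetric AM equilibria. This covers $\eta=1$, where $\Delta_{ij}=(\sqrt{w_i}-\sqrt{w_{i-1}})(\sqrt{w_j}-\sqrt{w_{j-1}})$.

For $\eta\ne1$, let $\gamma=1/\alpha$ and let $J_i$ be the interval between $w_{i-1}^\alpha$ and $w_i^\alpha$. Then
$$\Delta_{ij}=2^{-\gamma}\gamma(\gamma-1)\int_{J_i}\int_{J_j}(u+v)^{\gamma-2}\,dv\,du.\tag{15}$$
For $\alpha<0$ both orientations are reversed, so the formula is unchanged. In every case $\gamma(\gamma-1)>0$.

If $\eta=2$, then $\gamma=2$, the integrand is constant, and $\Delta$ is positive semidefinite. If $\eta<1$ or $\eta>2$, then $\gamma<2$, and the standard representation
$$(u+v)^{\gamma-2}=\frac1{\Gamma(2-\gamma)}\int_0^\infty y^{1-\gamma}e^{-yu}e^{-yv}\,dy$$
shows that $\Delta$ is a mixture of positive semidefinite matrices.

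If $1<\eta<2$, then $\gamma>2$. For $0\le u<u'$ and $0\le v<v'$,
$$(u+v)(u'+v')-(u+v')(u'+v)=-(u'-u)(v'-v)<0.$$
Raise the two products to the power $\gamma-2$, and integrate over $u,v\in J_1$ and $u',v'\in J_2$. By (15), $\Delta_{11}\Delta_{22}<\Delta_{12}^2$, so $\Delta$ has a negative eigenvalue. This argument also holds when $w_0=0$.

By homogeneity, $\Delta/t$ converges as $t\to\infty$ to the matrix for productivities $(0,\bar w_1,\dots,\bar w_n)$. Hence $\nu/t$ has a positive limit, and $\rho\nu>1$ for all large $t$. Propositions 1 and 5 give costs with a stable asymmetric AM equilibrium. ∎
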